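\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\providecommand{\norm}[1]{\lVert #1 \rVert}

\begin{document}

\title{Quadratic variations of stochastic differential equations driven by fractional Brownian motion: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gairing, Imkeller, Shevchenko and Tudor used Malliavin calculus to prove a central limit theorem for the quadratic variations of a stochastic differential equation with additive fractional noise. We give a short proof based on the Cauchy--Schwarz inequality and a telescoping sum. It needs less regularity of the drift and removes one of their conditions on the mesh. The asymptotic normality of their Hurst index estimators follows.
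\end{abstract}

\vskip0.3cm
{\bf 2020 AMS Classification Numbers:} 60G22, 60F05, 60H10, 62M09.

\vskip0.3cm
{\bf Key Words and Phrases:} Fractional Brownian motion; Quadratic variation; Central limit theorem; Hurst index.

\section{Introduction}

The Hurst index $H\in(0,1)$ of a fractional Brownian motion (fBm) $B^H$ measures the roughness of its paths, and it can be estimated from sums of squared increments \cite{IL,Coe}. Often one observes a system driven by the noise rather than the noise itself. A basic model is the stochastic differential equation (SDE)
\begin{equation}\label{eq:sde}
X_t=x+\int_0^t f(s,X_s)\,ds+B^H_t,\qquad t\in T.
\end{equation}
Gairing, Imkeller, Shevchenko and Tudor \cite[Theorems 3 and 4]{GIST} showed that the quadratic variations of $X$ along a filter obey the same central limit theorem as those of $B^H$, provided that the mesh is fine enough. Our purpose is to give a simpler proof of this result.

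The difficulty lies in the cross term between the increments of the drift and those of the noise, when $H\ge\frac12$. In \cite{GIST} this term is written as a Skorohod integral plus a trace. The argument relies on the Malliavin differentiability of $X$, on bounds for its derivative in the Hilbert space of the fBm, and on the covariance formula for Skorohod integrals.

We proceed as follows. If the space variable of $f$ is frozen at a point $y$, the cross term has deterministic coefficients, and so does its derivative in $y$. The variances of both are easy to bound, and the Cauchy--Schwarz inequality then controls the effect of moving $y$ from one random point to another. Freezing $X$ on blocks of $1,2,4,\dots$ observations leads from the actual cross term to the one with $y=x$. At no stage do we need to know how $X$ depends on $B^H$.

The ideas behind this argument have a history. Dyadic telescoping is standard in Young integration and in the sewing lemma \cite{You,Gub,FP}. Estimating a field at frozen points before evaluating it along a path is the principle of nonlinear Young integration \cite{CG,HuLe}. The closest methods are those of Hairer and Li \cite{HL} and of Galeati and Harang \cite{GH}, who integrate coefficients that are irregular in time against an fBm with $H>\frac12$. Discrete sewing was applied to variations of controlled processes in \cite{LT,LW}. We use no result from these works. For autonomous equations, second differences and $H>\frac12$, Kubilius and Skorniakov \cite{KS} remove the drift by a short pathwise estimate. It rests on a cancellation which is not available for filters of order one, or when $f$ is merely continuous in time, and both cases are part of the theorem of \cite{GIST}.

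Section~\ref{sec:prel} fixes the notation and recalls, with proofs, the classical facts we need about the fBm. Section~\ref{sec:sde} contains the central limit theorems for \eqref{eq:sde}; the new argument occupies Sections~\ref{sec:aux} and~\ref{sec:proof}. Section~\ref{sec:est} records the consequences for the estimation of $H$.

\section{Preliminaries: Filters and variations of the fBm}\label{sec:prel}

Let $B^H$ be a continuous centered Gaussian process with $B^H_0=0$ and $\E[(B^H_t-B^H_s)^2]=|t-s|^{2H}$. A \emph{filter} is a nonzero vector $a=(a_0,\dots,a_p)$ whose entries add up to zero. Its \emph{order} $M(a)\ge1$ is the least integer $q\geq 1$ with $\sum_i a_i i^q\ne0$. Throughout, $n>p$ and the mesh is $\Delta=n^{-\alpha}$ with $\alpha>0$. The increments and the \emph{quadratic $a$-variation} of a process $Z$ are
\[
\Delta_aZ_j=\sum_{i=0}^p a_iZ_{(j+i)\Delta},\qquad
V(a,n,\Delta,Z)=\frac1n\sum_{j=1}^{n-p}\left(\frac{(\Delta_aZ_j)^2}{\sigma_{a,\Delta}}-1\right),
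\]
where $\sigma_{a,\Delta}=\Var(\Delta_aB^H_j)=\sigma_{a,1}\Delta^{2H}>0$. We write $\norm{\cdot}_q$ for the norm of $L^q(\Omega)$. Constants implied by $\lesssim$ depend only on $H$, $a$ and the data $x,f$ of \eqref{eq:sde}. A \emph{block} is a set of consecutive indices in $\{1,\dots,n-p\}$.

The variables $\xi_j=\Delta_aB^H_j/\sqrt{\sigma_{a,\Delta}}$ are standard Gaussian, with correlations
\[
\rho(r)=\E[\xi_j\xi_{j+r}]=-\frac1{2\sigma_{a,1}}\sum_{k,l=0}^p a_ka_l|r+k-l|^{2H}.
\]
By the binomial formula, $\sum_{k,l}a_ka_l(k-l)^q=0$ for $0\le q<2M(a)$. A Taylor expansion at $r$ therefore gives $|\rho(r)|\lesssim(1+|r|)^{2H-2M(a)}$. If $M(a)>H+\frac14$, this exponent is less than $-\frac12$, so that
\[
\sum_{r\in\Z}\rho(r)^2<\infty\qquad\text{and}\qquad\Lambda_m:=\sum_{|r|<m}|\rho(r)|=o(\sqrt m).
\]
In this case, for a block $I$ of at most $m$ indices and real numbers $c_j$, the inequality $2|c_jc_k|\le c_j^2+c_k^2$ yields
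\begin{equation}\label{eq:var}
\E\Big[\Big(\sum_{j\in I}c_j\xi_j\Big)^2\Big]\le\Lambda_m\sum_{j\in I}c_j^2\lesssim m^{3/2}\max_{j\in I}c_j^2 .
\end{equation}

The next theorem is classical \cite{BM,IL,Coe} and is quoted without proof in \cite{GIST}. For completeness we include the usual diagonalization argument (compare \cite{Beg}).

\begin{theorem}\label{th:fbm}
If $M(a)>H+\frac14$, then $\sqrt n\,V(a,n,\Delta,B^H)\stackrel{(d)}{\to}N(0,\sigma_H)$, with variance $\sigma_H=2\sum_{r\in\Z}\rho(r)^2>0$.
\end{theorem}

\begin{proof}
Let $\lambda_i$ be the eigenvalues of the covariance matrix of $(\xi_1,\dots,\xi_{n-p})$. Then $\sqrt n\,V(a,n,\Delta,B^H)$ has the law of $n^{-1/2}\sum_i\lambda_i(\gamma_i^2-1)$, with independent standard Gaussian $\gamma_i$. Its variance is $\frac2n\sum_i\lambda_i^2=\frac2n\sum_{j,k}\rho(j-k)^2\to\sigma_H$. By \eqref{eq:var} we have $0\le\lambda_i\le\Lambda_n=o(\sqrt n)$. Hence $n^{-3/2}\sum_i\lambda_i^3\to0$, and Lyapunov's theorem applies.
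\end{proof}

\section{Stochastic differential equations with additive fractional noise}\label{sec:sde}

\subsection{The equation and its increments}

Let $T=[0,1]$ or $T=\R^+$, let $x\in\R$, and let $f:T\times\R\to\R$ be Borel measurable with
\begin{equation}\label{eq:f}
|f(t,y)|\le K,\qquad |f(t,y)-f(t,z)|\le K|y-z|\qquad(t\in T,\ y,z\in\R).
\end{equation}
This includes the drifts $f\in C^{0,1}_b(T\times\R)$ of \cite{GIST}. Picard iteration gives a unique pathwise solution $X$ of \eqref{eq:sde}. Since the entries of $a$ add up to zero,
\[
\Delta_aX_j=\Delta_aB^H_j+\Delta\cdot\eta_j,\qquad\text{where}\quad
\eta_j=\frac1\Delta\sum_{i=0}^pa_i\int_{j\Delta}^{(j+i)\Delta}f(s,X_s)\,ds,
\]
and $|\eta_j|\lesssim1$. Define the remainder and the cross term by
\[
R_n=\sqrt n\,\big(V(a,n,\Delta,X)-V(a,n,\Delta,B^H)\big),\qquad S=\sum_{j=1}^{n-p}\eta_j\xi_j .
\]
Expanding the squares of $\Delta_aX_j/\sqrt{\sigma_{a,\Delta}}=\xi_j+\sigma_{a,1}^{-1/2}\Delta^{1-H}\eta_j$, we obtain
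\begin{equation}\label{eq:R}
\E|R_n|\lesssim n^{1/2}\Delta^{2-2H}+n^{-1/2}\Delta^{1-H}\,\E|S| .
\end{equation}

\subsection{Central limit theorems for the solution}

The following two statements contain Theorems 3 and 4 of \cite{GIST}, respectively. In each of them it suffices to prove $\E|R_n|\to0$, by Theorem~\ref{th:fbm} and Slutsky's lemma. For $H<\frac12$ every filter satisfies $M(a)>H+\frac14$ and, as in \cite{GIST}, the trivial bound on $S$ is enough.

\begin{theorem}\label{th:small}
Let $H<\frac12$, let $X$ solve \eqref{eq:sde} on $T=\R^+$ under \eqref{eq:f}, and let $a$ be any filter. If $\alpha>\frac1{2-2H}$, then $\E|R_n|\to0$ and
\[
\sqrt n\,V(a,n,\Delta,X)\stackrel{(d)}{\to}N(0,\sigma_H).
\]
\end{theorem}

\begin{proof}
Since $\E|S|\lesssim n$, \eqref{eq:R} gives $\E|R_n|\lesssim n^{1/2}\Delta^{1-H}=n^{1/2-\alpha(1-H)}\to0$.
\end{proof}

The main case is $H\ge\frac12$. Its proof is given in Section~\ref{sec:proof}, after one lemma.

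\begin{theorem}\label{th:main}
Let $H\in[\frac12,1)$, let $X$ solve \eqref{eq:sde} on $T=[0,1]$ under \eqref{eq:f}, and let $M(a)>H+\frac14$. If $\alpha\ge1$ and $\alpha>\frac1{4-4H}$, then $\E|R_n|\to0$ and
\[
\sqrt n\,V(a,n,\Delta,X)\stackrel{(d)}{\to}N(0,\sigma_H).
\]
\end{theorem}

\begin{remark}
Theorem 4 of \cite{GIST} also assumes $\alpha>\frac{2H-1}{2-2H}$, which is a stronger condition when $H>\frac34$. For $H=0.9$ it reads $\alpha>4$, while Theorem~\ref{th:main} needs $\alpha>2.5$. The gain comes from \eqref{eq:var}, where the filter is not split into first differences.
\end{remark}

\subsection{An auxiliary result for the frozen cross term}\label{sec:aux}

Here and in Section~\ref{sec:proof} the hypotheses of Theorem~\ref{th:main} are in force. As $f$ is bounded and $H\ge\frac12$,
\begin{equation}\label{eq:X}
\norm{X_t}_4\lesssim1,\qquad \norm{X_t-X_s}_2\le K|t-s|+|t-s|^H\lesssim|t-s|^{1/2}\qquad(s,t\in[0,1]).
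\end{equation}
For $y\in\R$ and a block $I$, put
\[
g_j(y)=\frac1\Delta\sum_{i=0}^pa_i\int_{j\Delta}^{(j+i)\Delta}f(s,y)\,ds,\qquad
G_I(y)=\sum_{j\in I}g_j(y)\,\xi_j .
\]
The functions $g_j$ are deterministic. By \eqref{eq:f} they are Lipschitz, with $|g_j|\lesssim1$ and, almost everywhere, $|g_j'|\lesssim1$.

\begin{lemma}\label{lem}
For every block $I$ of at most $m$ indices and all $s,t\in[0,1]$,
\[
\E|G_I(X_t)-G_I(X_s)|\lesssim m^{3/4}|t-s|^{1/4}.
\]
\end{lemma}

\begin{proof}
Let $Q=\int_\R G_I'(y)^2(1+y^2)^{-1}dy$. By \eqref{eq:var} with $c_j=g_j'(y)$, we have $\E Q\lesssim m^{3/2}$. The Cauchy--Schwarz inequality gives, pathwise and for all $u,v\in\R$ at once,
\[
|G_I(v)-G_I(u)|^2=\Big|\int_u^vG_I'(y)\,dy\Big|^2\le Q\,\Big|\int_u^v(1+y^2)\,dy\Big|\le Q\,|v-u|\,(1+u^2+v^2).
\]
We may therefore take $u=X_s$ and $v=X_t$. By Cauchy--Schwarz on $\Omega$ and \eqref{eq:X},
\[
\big(\E|G_I(X_t)-G_I(X_s)|\big)^2\le \E Q\;\norm{X_t-X_s}_2\,\norm{1+X_s^2+X_t^2}_2\lesssim m^{3/2}|t-s|^{1/2}.\qedhere
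\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof}

\begin{proof}
Let $j_k=2^k\lfloor j/2^k\rfloor$ be the index $j$ rounded down to a multiple of $2^k$, and set
\[
S_k=\sum_{j=1}^{n-p}g_j(X_{j_k\Delta})\,\xi_j,\qquad 0\le k\le L:=\lceil\log_2n\rceil .
\]
We bound each term of the identity $S=(S-S_0)+S_L+\sum_{k<L}(S_k-S_{k+1})$, using $\Delta\le1/n$.

First, \eqref{eq:f} and \eqref{eq:X} give $\norm{\eta_j-g_j(X_{j\Delta})}_2\lesssim\Delta^{1/2}$. Hence $\E|S-S_0|\lesssim n\Delta^{1/2}\le n^{1/2}$.

Next, $j_L=0$ for all $j<n$. Thus $S_L=\sum_jg_j(x)\xi_j$, and $\E|S_L|\lesssim n^{3/4}$ by \eqref{eq:var}.

Finally, let $k<L$ and $m=2^k<n$. The level sets of $j\mapsto j_k$ form at most $2n/m$ blocks of at most $m$ indices. On such a block $I$ the index $j_{k+1}$ is also constant, and $j_k-j_{k+1}\in\{0,m\}$. So $I$ contributes to $S_k-S_{k+1}$ a term $G_I(X_t)-G_I(X_s)$ with $|t-s|\le m/n$. By Lemma~\ref{lem},
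\[
\E|S_k-S_{k+1}|\lesssim\frac nm\cdot m^{3/4}\Big(\frac mn\Big)^{1/4}=n^{3/4}.
\]

Altogether $\E|S|\lesssim n^{3/4}\log n$, and \eqref{eq:R} becomes
\[
\E|R_n|\lesssim\varepsilon_n^2+\varepsilon_n\log n,\qquad \varepsilon_n=n^{1/4}\Delta^{1-H}=n^{1/4-\alpha(1-H)}.
\]
This tends to zero because $\alpha>\frac1{4-4H}$.
\end{proof}

\begin{remark}
The threshold $\frac1{4-4H}$ cannot be lowered, even for the drifts of \cite{GIST}. Suppose that $M(a)>H+\frac14$ and $1\le\alpha<\frac1{4-4H}$, so that $\varepsilon_n\to\infty$. If $f\in C[0,1]$ depends on time only, then $R_n$ is Gaussian with mean
\[
q_n(f)^2:=\sigma_{a,1}^{-1}\,\varepsilon_n^2\,\frac1n\sum_{j=1}^{n-p}\eta_j^2,
\]
and $q_n$ is a continuous seminorm on $C[0,1]$. Choose $\theta>0$ with $c:=\theta^{-1}|\sum_ka_ke^{\mathrm ik\theta}|>0$. The function $e^{\mathrm i\theta t/\Delta}$ gives $|\eta_j|=c$ for all $j$. Testing on its real and imaginary parts shows that the norms of the $q_n$ tend to infinity. By the Banach--Steinhaus theorem, $q_n(f)$ is unbounded for some $f\in C[0,1]$. For this drift the sequence $R_n$ is not tight, and by Theorem~\ref{th:fbm} neither is $\sqrt n\,V(a,n,\Delta,X)$.
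\end{remark}

\section{Estimation of the Hurst index}\label{sec:est}

The passage to estimators follows \cite{IL,Coe,GIST}. Take filters $a^{(1)},\dots,a^{(N)}$ of lengths $p_i+1$, let $P=\max_ip_i$, and set
\[
U_i=\frac1n\sum_{j=1}^{n-p_i}(\Delta_{a^{(i)}}X_j)^2,\qquad
A_{id}=-\sum_{k=0}^{p_i-d}a^{(i)}_ka^{(i)}_{k+d}\quad(1\le d\le P),
\]
so that $\sigma_{a^{(i)},1}=\sum_dA_{id}\,d^{2H}$. If $A$ has rank $P$, let $\hat D=(A^TA)^{-1}A^TU$. The estimators $\hat H_1$ and $\hat H_2$ of \cite{GIST} are the least squares slopes of $\log|\hat D_d|$ against $2\log(d\Delta)$, without and with an intercept respectively; the latter requires $P\ge2$. If $a^{(2)}$ is obtained by inserting a zero between consecutive entries of $a^{(1)}$, one can also use $\hat H_3=\frac12\log_2(U_2/U_1)$, with no condition on $A$.

\begin{theorem}
Suppose that the hypotheses of Theorem~\ref{th:small} or of Theorem~\ref{th:main} hold for each of the filters. Whenever the corresponding estimator is defined, each of
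\[
\sqrt n\,(\log n)\,(\hat H_1-H),\qquad\sqrt n\,(\hat H_2-H),\qquad\sqrt n\,(\hat H_3-H)
\]
converges in law to a centered Gaussian variable.
\end{theorem}

\begin{proof}
We use the classical joint form of Theorem~\ref{th:fbm} \cite{IL,Coe}: for filters of order greater than $H+\frac14$, the vector $\sqrt n\,(V(a^{(i)},n,\Delta,B^H))_{i\le N}$ converges in law to a centered Gaussian vector. Since $\E|R_n|\to0$ for each filter, the same holds with $X$ in place of $B^H$. Consequently $\sqrt n\,(\Delta^{-2H}U_i-\sigma_{a^{(i)},1})_{i\le N}$ has a centered Gaussian limit.

For $\hat H_3$ we have $\sigma_{a^{(2)},1}=2^{2H}\sigma_{a^{(1)},1}$, and the delta method gives the claim. When $A$ has rank $P$, it also gives a centered Gaussian limit for $\sqrt n\,(e_d)_{d\le P}$, where $e_d=\log|\hat D_d|-2H\log(d\Delta)$. Now $\hat H_2-H$ is a fixed linear combination of the $e_d$, while $\hat H_1-H=\sum_dw_de_d$ with
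\[
w_d=\frac{\log(d\Delta)}{2\sum_{l=1}^P\log^2(l\Delta)},\qquad w_d\log n\to-\frac1{2\alpha P}.\qedhere
\]
\end{proof}

\end{document}
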